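# A Short Convergence Proof for an Algorithm Extracting Signals with Temporal Structure

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the convergence theorem of Wan, Yang and Yan for their source extraction algorithm. The lagged covariance of the sources is assumed diagonal and nonnegative, with a unique largest entry $\lambda_i$. The initial weight must lie in their ball and have a nonzero component along the desired source. This last condition is necessary, although their statement omits it. The proof rests on one identity: up to a summable error, each growth factor of the desired component is a weighted average of the previous factor and its reciprocal. It works whenever the learning parameters satisfy $\eta a+2\eta b\lambda_i\le1$, a range that contains the original one and cannot be enlarged.**

## I. Introduction

Blind source extraction recovers one signal of interest from a linear mixture without separating all the others. When that signal has temporal structure, it can be identified by its autocorrelation at a suitable delay [2, 3].

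Wan, Yang and Yan [1] turned the criterion of [3] into a gradient algorithm that needs no normalization, and studied it by the invariant set method used in [4]. Their main result, [1, Theorem 3], states that trajectories starting in an explicit ball converge to the most autocorrelated source. Their proof bounds the trajectories by maximizing a cubic, shows that the unwanted components vanish, lists the remaining equilibria, and computes the Jacobian at each. The last step gives local stability only. It does not exclude, for example, a persistent oscillation of the desired component.

The same iteration is gradient descent for symmetric rank-one matrix approximation. In that setting, the analysis reviewed in [5, Section 2.1] assumes a small step. Chen et al. [6] treat the scalar cubic map up to its stability threshold, and show that the cost need not decrease in the upper part of this range. Moon [7] treats two-factor rank-one problems with a single nonzero singular value, possibly repeated, and passes from the scalar map to the full system through chain transitive sets. Completing [1] along these lines would take a global theorem for the cubic map, followed by a transfer argument.

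In this paper one identity does both jobs, and it also bounds the trajectories. The proof needs no cubic maximization, classification of equilibria, Jacobians or limit sets, and it quotes no earlier result. The change of coordinates and the ratio argument of Lemma 2 are taken from [1]; the latter is the usual argument for the power method (see also [5]). Comparing an iteration with a self-inverse map, here $q\mapsto1/q$, is in the spirit of Cull's enveloping method [8]. The treatment of summable errors is standard. We are not aware of an earlier use of the identity itself.

Section II states the algorithm and the assumptions. Section III contains the proof, Section IV gives two examples, and Section V concludes.

## II. The Algorithm

Let $s(t)\in\mathbb R^n$ be the sources, with $E\{s(t)s(t)^T\}=I$. The whitened observations are $x(t)=Us(t)$, where $U$ is orthogonal. For a delay $\tau$ and constants $\eta,a,b>0$, the algorithm of [1] is

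$$w(k+1)=w(k)+\eta a\,(1-\|w(k)\|^2)\,w(k)+\eta b\,E\{y(t-\tau)x(t)+y(t)x(t-\tau)\},$$

where $y(t)=w(k)^Tx(t)$. As in [1], we assume throughout that

$$R=E\{s(t)s(t-\tau)^T\}=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_1,\dots,\lambda_n\ge0,\qquad \lambda_i>\lambda_j\quad(j\ne i).\tag{1}$$

In the coordinates $z=U^Tw$, the algorithm reads

$$z_j(k+1)=\big[1+\eta a-\eta a\|z(k)\|^2+2\eta b\lambda_j\big]z_j(k).\tag{2}$$

The initial set and the parameter conditions of [1] are

$$S_1=\Big\{z:\|z\|^2<\frac{1+\eta a}{\eta a}\Big\},$$

$$\eta b\|R\|\le\tfrac14(1+\eta a),\qquad \eta a\le0.32,\tag{3}$$

where $\|R\|$ is the Frobenius norm. We will need only

$$\eta a+2\eta b\lambda_i\le1.\tag{4}$$

Since $\lambda_i\le\|R\|$, condition (3) gives $\eta a+2\eta b\lambda_i\le0.32+0.66=0.98$. Thus (3) implies (4).

Put

$$u(k)=\sqrt{\eta a}\,z(k),\qquad c=1+\eta a+2\eta b\lambda_i,\qquad d_j=2\eta b(\lambda_i-\lambda_j),$$

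$$r_k=\|u(k)\|^2,\qquad q_k=c-r_k.$$

Then (4) says that $1<c\le2$, and (2) becomes

$$u_j(k+1)=(q_k-d_j)\,u_j(k),\qquad d_i=0,\quad d_j>0\quad(j\ne i).\tag{5}$$

So $q_k$ is the growth factor of the desired component. The main task is to show that $q_k\to1$.

## III. Algorithm Analysis

Conditions (1) and (4) are assumed in this section.

The idea is already visible in one dimension. There $r_{k+1}=r_kq_k^2$, so for $q_k>0$,

$$q_{k+1}=q_k+r_k-r_kq_k^2=(1-r_kq_k)\,q_k+(r_kq_k)\,\frac1{q_k}.$$

The weight $r_kq_k$ is at most $c^2/4\le1$. Hence $q_{k+1}$ lies between $q_k$ and $1/q_k$, and $\max\{q_k,1/q_k\}$ cannot increase. In higher dimensions, the other components only add an error term.

### A. Invariant sets

*Lemma 1:* Suppose $q_k>0$, and let

$$p_k=r_kq_k,\qquad \varepsilon_k=\sum_{j\ne i}d_j(2q_k-d_j)\,u_j(k)^2.$$

Then

$$q_{k+1}=(1-p_k)\,q_k+\frac{p_k}{q_k}+\varepsilon_k,\qquad 0\le p_k\le1-(1-q_k)^2.\tag{6}$$

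*Proof:* Squaring (5) and summing over $j$ gives $r_{k+1}=r_kq_k^2-\varepsilon_k$. Since $c=q_k+r_k$, we get $q_{k+1}=q_k+r_k-r_kq_k^2+\varepsilon_k$, which is the identity. Also $0\le p_k=q_k(c-q_k)\le q_k(2-q_k)$. ∎

*Theorem 1:* Let $z(0)\in S_1$ and $\delta=\min\{q_0,1/c\}$. Then $\delta>0$, $d_j<2\delta$ for all $j$, and

$$\delta\le q_k\le c,\qquad \varepsilon_k\ge0\qquad(k\ge0).$$

In particular, the trajectory stays in the ball $\|u\|^2\le c-\delta$.

*Proof:* We have $0\le d_j\le2\eta b\lambda_i=c-1-\eta a$. The last number is less than $q_0$, because $r_0<1+\eta a$. It is also less than $1\le2/c$. Hence $\delta>0$ and $d_j<2\delta$.

The bound $q_k\le c$ always holds, and $q_0\ge\delta$. Suppose $q_k\ge\delta$. Then $\varepsilon_k\ge0$, and both $q_k$ and $1/q_k\ge1/c$ are at least $\delta$. By (6), $q_{k+1}\ge\delta$. ∎

### B. Global analysis

*Lemma 2:* Let $z(0)\in S_1$ and $z_i(0)\ne0$. Then $u_i(k)$ is nonzero and keeps its sign, $u_j(k)\to0$ geometrically for $j\ne i$, and $\sum_k\varepsilon_k<\infty$.

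*Proof:* The first claim holds because $u_i(k+1)=q_ku_i(k)$ and $q_k>0$. For $j\ne i$, each step multiplies $u_j/u_i$ by

$$1-\frac{d_j}{q_k}\in\Big[1-\frac{d_j}{\delta},\ 1-\frac{d_j}{c}\Big]\subset(-1,1).$$

Since $u_i(k)$ is bounded, $u_j(k)\to0$ geometrically. Finally, $0\le\varepsilon_k\le c^2\sum_{j\ne i}u_j(k)^2$. ∎

*Theorem 2:* Assume (1) and (4). If $z(0)\in S_1$ and $z_i(0)\ne0$, then the trajectory of (2) converges to

$$z^*=\Big(0,\dots,\pm\sqrt{\frac{\eta a+2\eta b\lambda_i}{\eta a}},\dots,0\Big)^T,$$

where the nonzero entry is the $i$th and has the sign of $z_i(0)$.

*Proof:* Let $Q_k=\max\{q_k,1/q_k\}\ge1$. By (6), $\varepsilon_k\ge0$ and the convexity of $x\mapsto1/x$,

$$q_{k+1}-\varepsilon_k=(1-p_k)\,q_k+\frac{p_k}{q_k},\qquad \frac1{q_{k+1}}\le\frac{1-p_k}{q_k}+p_kq_k.$$

Each right side is a weighted average of $Q_k$ and $1/Q_k\le1$, with both weights at least $p_k(1-p_k)$. Therefore

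$$Q_{k+1}\le Q_k-p_k(1-p_k)(Q_k-1)+\varepsilon_k.\tag{7}$$

So $Q_k+\sum_{l\ge k}\varepsilon_l$ is nonincreasing, and $Q_k$ has a limit $Q\ge1$.

Suppose $Q>1$. Then (7) forces $p_k(1-p_k)\to0$. By (6), $p_k(1-p_k)\ge\delta r_k(1-q_k)^2$, and $|1-q_k|\ge1-1/Q_k\to1-1/Q>0$. Thus $r_k\to0$, and so $q_k\to c>1$. But then $u_i(k+1)=q_ku_i(k)$ makes $|u_i(k)|$ tend to infinity, a contradiction.

Hence $q_k\to1$, that is, $r_k\to c-1$. By Lemma 2, $u_j(k)\to0$ for $j\ne i$, and $u_i(k)\to\pm\sqrt{c-1}$ with the sign of $z_i(0)$. Dividing by $\sqrt{\eta a}$ gives $z(k)\to z^*$. ∎

The limiting output is $z_i^*s_i(t)$, a nonzero multiple of the desired source. Since (3) implies (4), we obtain the theorem of [1], together with its exact exceptional set.

*Corollary 1:* Assume (1) and (3), and let $z(0)\in S_1$. The trajectory of (2) converges to one of the two points $z^*$ if and only if $z_i(0)\ne0$.

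*Proof:* Theorem 2 gives sufficiency. If $z_i(0)=0$, then $z_i(k)=0$ for all $k$ by (2). ∎

The condition $z_i(0)\ne0$ is not printed in [1, Theorem 3]. It is used implicitly in [1], where the proof of Lemma 2 divides by $z_i(k)$.

The following remarks are not needed for the proof.

*Remark 1 (rate):* Suppose the inequality in (4) is strict, as it is under (3). Then, in Theorem 2, $p_k\to c-1\in(0,1)$. So (7) gives $Q_{k+1}-1\le\theta(Q_k-1)+\varepsilon_k$ for some $\theta<1$ and all large $k$. Since $\varepsilon_k$ decays geometrically, so do $Q_k-1$ and $\|z(k)-z^*\|$.

*Remark 2 (sharpness):* Theorem 2 fails whenever (4) is violated, that is, whenever $c>2$. On the $i$th axis, (5) is the map $v\mapsto v(c-v^2)$, whose derivative at $\pm\sqrt{c-1}$ is $3-2c<-1$. An orbit on the axis can therefore converge to one of these points only by landing on it, and only countably many do. This threshold agrees with the scalar result of [6].

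*Remark 3 (the set $S_1$):* Under (1) and (3), we also recover the invariance of $S_1$ proved in [1]. Here $c\le\frac32(1+\eta a)$ and $(1+\eta a)^2<2$. For $z(0)\in S_1$, Theorem 1 and the arithmetic-geometric mean inequality give

$$r_{k+1}\le r_kq_k^2\le\tfrac4{27}c^3\le\tfrac12(1+\eta a)^3<1+\eta a.$$

## IV. Examples

Take $n=2$, $R=\operatorname{diag}(1,0)$, $\eta a=0.32$ and $\eta b=0.33$. Then (1) and (3) hold with $i=1$, and $c=1.98$.

The point $z(0)=(0,1)^T$ lies in $S_1$ and is fixed by (2). So the condition $z_i(0)\ne0$ excludes more than the zero vector.

The second example shows why we use $Q_k$ instead of the cost. Iteration (5) is gradient descent, with unit step, on

$$f(u)=\tfrac14\|u\|^4-\tfrac12\sum_j(c-1-d_j)u_j^2.$$

On the first axis, $f$ equals $\frac14(\|u\|^2-0.98)^2$ up to a constant. Starting from $u(0)=(\sqrt{1.1},0)^T$, for which $z(0)\in S_1$, the recursion $r_{k+1}=r_k(1.98-r_k)^2$ gives the following rounded values.

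| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $r_k$ | 1.1000 | 0.8518 | 1.0842 | 0.8701 |
| $\lvert r_k-0.98\rvert$ | 0.1200 | 0.1282 | 0.1042 | 0.1099 |
| $Q_k$ | 1.1364 | 1.1282 | 1.1163 | 1.1099 |

The cost rises at the first and third steps, so an argument based on monotone descent of $f$ cannot cover (3). The quantity $Q_k$ falls at every step.

## V. Conclusion

The convergence theorem of [1], with the necessary condition $z_i(0)\ne0$ made explicit, follows from the averaging identity (6) and a ratio estimate. The identity gives both the boundedness of the trajectory and the convergence of its norm. Under assumption (1), the same argument covers the whole range $\eta a+2\eta b\lambda_i\le1$.
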